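\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\score}{\operatorname{score}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{Approximate Provers and Searchers for Monotone\\ Confidence Bounds in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

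\begin{document}
\maketitle

\begin{abstract}
The best lower confidence bound ordered by a statistic $T$ is the value of an optimization problem over all distributions. Phan and Learned-Miller proposed to automate the design of bounds by relaxing this problem. We instead restrict it to a list of distributions computed from the sample. Suppose that $T$ and the parameter are monotone black boxes and that the $n$ i.i.d.\ observations lie in a known set of $m$ points. We give a randomized bound that is valid at level $\alpha$ and, at every sample, is with high probability at least the $T$-optimal bound at level $\alpha-\eps$. It takes time $\exp(O(\eps^{-2}\log(2n/\eps)\log(2nm)))$. For fixed $\alpha$, small $\eps\ge n^{-1/10}$ and supports of up to $n$ points, this exponent is optimal in the worst case up to a constant factor, while an equally accurate relaxation needs $\exp(\Omega(\sqrt n/\eps))$ black-box calls. For the mean on $[0,1]$, with an additional loss of $\eps/\sqrt n$, the time is linear in $n$ for fixed $\eps$. The same list gives a prover that checks a monotone candidate bound at the observed sample, and a searcher that nearly matches the best valid monotone bound at finitely many target distributions.
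\end{abstract}

\section{Introduction}
\subsection{Goals}

We consider algorithms that construct confidence bounds from a sample $\X=(X_1,\dots,X_n)$, drawn i.i.d.\ from an unknown distribution $F$ on a known compact set $\cX\subseteq[0,1]$. A particular sample is written $\x$, and $x_{(1)}\le\dots\le x_{(n)}$ are its order statistics. The quantity of interest is a real parameter $\theta(F)$.

\begin{definition}[Valid bound]
A function $b$ of the sample, possibly randomized and possibly equal to $-\infty$, is \emph{valid at level $\alpha$} if $\P_F(b(\X)>\theta(F))\le\alpha$ for every distribution $F$ on $\cX$. The probability includes the internal randomness of $b$.
\end{definition}

Write $\x\preceq\y$ if $x_{(i)}\le y_{(i)}$ for all $i$, and $F\preceq G$ if $G$ first-order stochastically dominates $F$. A Borel statistic or a parameter is \emph{monotone} if it is nondecreasing for $\preceq$. Means, quantiles, trimmed means and conditional value at risk are monotone parameters.

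Given an \emph{order function} $T$, the largest valid bound that is a nondecreasing function of $T$ is the \emph{$T$-optimal bound} \citep{buehler,phan}:
\begin{equation}\label{eq:opt}
b_T(\x,\alpha):=\inf\{\theta(F):\ \P_F(T(\X)\ge T(\x))>\alpha\}.
\end{equation}
Starting from this formula, \citet{phan} pose four tasks.
\begin{enumerate}
\item \textbf{Tuning.} Raise a valid bound $T$ to $b_T$.
\item \textbf{Conversion.} Turn a statistic $T$ into a valid bound as good as $b_T$.
\item \textbf{Proving.} Certify a proposed bound.
\item \textbf{Search.} Find the valid bound that performs best on given target distributions.
\end{enumerate}
For monotone $T$ and $\theta$ they relax Eq.~\eqref{eq:opt} to a mixed-integer program. Its output is valid, but they do not bound its running time or its distance from $b_T$. They leave the last two tasks to future work.

Our goal is to carry out all four tasks, up to a small slack, with guarantees on both quality and cost. \emph{The main idea is to minimize over fewer distributions than Eq.~\eqref{eq:opt} does.} The result is then at least the $T$-optimal bound by construction, and the work lies in showing that it is still valid. This does not contradict $T$-optimality. The distributions we keep depend on the whole sample, so the result need not be a function of $T$.

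\subsection{Results}

Throughout, $T$ and $\theta$ are monotone black boxes and $0<\eps<\alpha<1$. For this summary suppose that $\cX$ has $m$ points, and let $\Lambda=\eps^{-2}\log(2n/\eps)\log(2nm)$. Infinite supports add a discretization error.

\begin{enumerate}
\item \textbf{Tuning and Conversion.} In time $e^{O(\Lambda)}$ we compute a bound that is valid at level $\alpha$. At every sample it is at least $b_T(\x,\alpha-\eps)$ with high probability (Theorem~\ref{thm:convert}). For the mean on $[0,1]$, a further loss of $\eps/\sqrt n$ reduces the time to $n\exp(O(\eps^{-2}\log(2/\eps)))$, and the number of calls to $T$ is then bounded independently of $n$.

\item \textbf{Proving.} At the same cost we check a monotone candidate bound at the observed sample. With high probability, a candidate valid at level $\alpha-\eps$ passes, and one whose error probability under the true distribution exceeds $\alpha$ fails. Reporting the candidate only when it passes is always valid (Theorem~\ref{thm:prove}).

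\item \textbf{Search.} Given $M$ pairs of a target distribution and a threshold, we find in time polynomial in $M$ and $e^{\Lambda}$ a bound that is valid at level $\alpha$. With high probability, its weighted chance of reaching the thresholds is within $\eps$ of the best among all monotone bounds valid at level $\alpha-\eps$ (Theorem~\ref{thm:search}).

\item \textbf{Optimality.} For fixed $\alpha$, large $n$, small $\eps\ge n^{-1/10}$ and supports of up to $n$ points, the worst-case cost of conversion is $\exp(\Theta(\eps^{-2}\log^2n))$ (Theorem~\ref{thm:lower}). If the output must also stay below $b_T(\x,\alpha)$, as a relaxation does, the cost is $\exp(\Omega(\sqrt n/\eps))$ (Theorem~\ref{thm:relax}).
\end{enumerate}

\textbf{Drawbacks.} These results have the following limits.
\begin{itemize}
\item The constants are large and the cost is exponential in $\eps^{-2}$. The algorithms are not practical as they stand, and we report no experiments.
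\item Monotonicity is essential to the proofs. It excludes Student's $t$ as the order function.
\item The prover certifies the use of a bound on the data at hand. It does not decide whether the bound is valid for all distributions.
\item The lower bounds use a black-box parameter. They leave open whether the mean admits a cost polynomial in $1/\eps$.
\end{itemize}

Section~\ref{sec:list} constructs the list of distributions. Section~\ref{sec:auto} applies it to the four tasks, and Section~\ref{sec:lower} gives the lower bounds. The algorithm, the proofs and related works are in the appendices.

\section{A Short List of Witnesses}\label{sec:list}

We count real arithmetic operations (including rounding), uniform random draws and black-box calls at unit cost. The parameter is only called on finitely supported distributions. The letter $C$ denotes an absolute constant that may change from line to line.

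\subsection{Definition}

We work in two settings. Each specifies a loss $\Delta$ and a cost exponent $\Lambda$.

\begin{itemize}
\item \textbf{General setting.} The parameter $\theta$ is monotone. We are given a grid $V\subseteq\cX$ of $m$ points that contains $\max\cX$. Let $F^\uparrow$ be the distribution of $X\sim F$ rounded up to $V$. Then
\[
\Delta:=\sup_F\big(\theta(F^\uparrow)-\theta(F)\big),\qquad
\Lambda:=\eps^{-2}\log(2n/\eps)\log(2nm).
\]
We assume that $\Delta$ is finite and known. If $\cX$ is finite and $V=\cX$, then $\Delta=0$. For the mean on $[0,1]$ and $V=\{1/m,\dots,1\}$, we have $\Delta=1/m$.

\item \textbf{Lipschitz setting.} Here $\cX=[0,1]$, and $\theta$ is monotone and satisfies $|\theta(F)-\theta(G)|\le\int_0^1|F(x)-G(x)|\,dx$. The mean is an example. Then
\[
\Delta:=\eps/\sqrt n,\qquad \Lambda:=\eps^{-2}\log(2/\eps).
\]
\end{itemize}

\begin{definition}[Witness]
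A distribution $H$ on $\cX$ is a \emph{witness} for $F$ if $\theta(H)\le\theta(F)+\Delta$ and
\[
\E_Hf(\X)\ge\E_Ff(\X)-\eps/4\qquad\text{for every monotone } f:\cX^n\to[0,1].
\]
\end{definition}

A witness can stand in for $F$ in Eq.~\eqref{eq:opt}, whatever the monotone order function. The difficulty is that a sample determines $F$ only to accuracy $n^{-1/2}$, and an error of that size can change $\E_Ff(\X)$ by a constant. We therefore use a list of guesses.

\begin{theorem}[Witness list]\label{thm:list}
In either setting, one can compute from $\x$, in time $ne^{C\Lambda}$, a list $\cH(\x)$ of at most $e^{C\Lambda}$ finitely supported distributions on $\cX$ such that, for every $F$,
\[
\P_F\big(\cH(\X)\text{ contains a witness for }F\big)\ge1-\eps^2/64 .
\]
\end{theorem}

The next two subsections state the ingredients of the proof.

\subsection{Guessing Ranks}

The observations can be written as $Q(U_1),\dots,Q(U_n)$, where $Q$ is the quantile function and the $U_i$ are i.i.d.\ uniform on $(0,1]$. The $k$th smallest observation is the quantile at the unknown level $U_{(k)}$. The distribution of these levels does not depend on $F$, and we show that they can be described in few bits.

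Let $L=2h$. Let $p_1,\dots,p_L>0$ sum to one and satisfy $p_l=p_{L+1-l}$ and $p_1\le\dots\le p_h$. Put $u_l=p_1+\dots+p_l$, $u_0=0$ and $\lambda_l=np_l$. \emph{Cell $l$} is the interval $(u_{l-1},u_l]$. It is \emph{full} if $\lambda_l\ge8$ and it contains at least $\lambda_l/2$ of the $U_i$.

\begin{lemma}[Rank list]\label{lem:rank}
Let $J$ be the number of distinct values of $\lfloor\log_2\lambda_l\rfloor$ among cells with $\lambda_l\ge8$, and let
\[
K\ge1+J+\sum_{l=1}^L\min(1,1/\lambda_l).
\]
There is a nonrandom set $\cR\subseteq\{1,\dots,n\}^L$ of size at most $e^{CK}$, computable in time $(n+L)e^{CK}$, with the following property. With probability at least $1-1/K$, there is an $r\in\cR$ such that $U_{(r_l)}$ lies in cell $l$ for every full cell $l$.
\end{lemma}

For example, with about $\sqrt n/\eps$ equal cells we can take $K=O(\eps^{-2})$ for every $n$.

\subsection{Shifting Cells}

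One quantile from each cell determines $Q$ up to a shift by one cell in either direction. For a Lipschitz parameter this shift changes $\theta$ very little. For a general parameter we choose unequal cells, so that $n$ observations can hardly detect the shift.

\begin{lemma}[Shift]\label{lem:shift}
Let $p_l=\min(l,L+1-l)/(h(h+1))$, and let $I_1,\dots,I_n$ be i.i.d.\ with $\P(I_i=l)=p_l$. The total variation distance between $(I_i)_{i\le n}$ and $(I_i+2)_{i\le n}$ is at most $\sqrt{8n(1+\log h)}/h$.
\end{lemma}

\section{Automated Bounds from the List}\label{sec:auto}

Let $\beta\in(0,\eps/8]$ be the allowed probability of a Monte Carlo failure. We use enough simulations that, with probability at least $1-\beta$, the estimates for all members of $\cH(\x)$ are accurate to within $\eps/8$.

\subsection{Tuning and Conversion}

For $H\in\cH(\x)$ let $\hat\pi_H$ be the estimate of $\P_H(T(\X)\ge T(\x))$. Define
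\begin{equation}\label{eq:list}
\ell^{\mathrm{List}}_T(\x):=\min\{\theta(H):\ H\in\cH(\x),\ \hat\pi_H>\alpha-3\eps/4\}-\Delta .
\end{equation}

\begin{theorem}[Conversion]\label{thm:convert}
In either setting, let $T$ be monotone. Then $\ell^{\mathrm{List}}_T$ is valid at level $\alpha$. For every sample $\x$, with probability at least $1-\beta$,
\[
\ell^{\mathrm{List}}_T(\x)\ge b_T(\x,\alpha-\eps)-\Delta .
\]
The computation uses at most $e^{C\Lambda}\log(1/\beta)$ calls to $T$ and $\theta$, and time $ne^{C\Lambda}\log(1/\beta)$.
\end{theorem}

\textbf{Note.} If $T$ is itself valid at level $\alpha-\eps$, then $T(\x)\le b_T(\x,\alpha-\eps)$ by $T$-optimality. So the theorem also covers tuning.

\subsection{Proving}

We describe a randomized bound $b$ by the function $g(\x,t):=\P(b(\x)>t)$, given as a black box. The bound is \emph{monotone} if $g(\cdot,t)$ is monotone for every $t$. For a deterministic bound $g$ is an indicator, and this agrees with the earlier definition.

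On input $\x$, the \emph{prover} estimates the error probability $\E_Hg(\X,\theta(H))$ for every $H\in\cH(\x)$. It accepts if all estimates are at most $\alpha-3\eps/4$. The \emph{guarded} version of $b$ reports $b(\x)-\Delta$ if the prover accepts and $-\infty$ otherwise.

\begin{theorem}[Prover]\label{thm:prove}
In either setting, let $b$ be a monotone bound, not necessarily valid. The prover has the cost stated in Theorem~\ref{thm:convert}, with calls to $g$ in place of $T$, and it satisfies the following.
\begin{enumerate}
\item If $b$ is valid at level $\alpha-\eps$, every sample is accepted with probability at least $1-\beta$.
\item If $\P_F(b(\X)-\Delta>\theta(F))>\alpha$, a sample from $F$ is rejected with probability at least $1-\eps$.
\item The guarded version of $b$ is valid at level $\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Search}

We are given target distributions $F_1,\dots,F_M$ on $\cX$ through their quantile functions, real thresholds $c_j$, and weights $w_j\ge0$ that sum to one. Define
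\[
\score(b):=\sum_{j=1}^Mw_j\,\P_{F_j}(b(\X)\ge c_j).
\]
A target may be repeated with different thresholds. The score can therefore express a sum of expected values of $b$, each clipped to a chosen window and rounded to a grid.

Let $\OPT(\alpha)$ be the supremum of the score over all monotone randomized bounds valid at level $\alpha$. These include $b_T(\cdot,\alpha)$ for every monotone order function $T$.

\begin{theorem}[Searcher]\label{thm:search}
In the general setting, there is a randomized algorithm that returns a bound $\hat b$. Both the search and each evaluation of $\hat b$ take time polynomial in $M$ and $e^\Lambda$. The bound is valid at level $\alpha$ for every outcome of the search. With probability at least $1-\eps$,
\[
\score(\hat b+\Delta)\ \ge\ \OPT(\alpha-\eps)-\eps\ \ge\ \OPT(\alpha)-\eps-\eps/\alpha .
\]
\end{theorem}

The searcher proposes a bound, runs the prover on samples from the targets, and corrects the proposal using the counterexamples that the prover finds. Its output need not be monotone, and it may be uninformative away from the targets.

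\section{Lower Bounds on the Cost}\label{sec:lower}

In this section $T$ is the sample mean and only $\theta$ is a black box. Algorithms may be randomized and adaptive, and we count only calls to $\theta$.

\begin{theorem}[Cost of conversion]\label{thm:lower}
For every $\alpha\in(0,1)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $n^{-1/10}\le\eps\le c$, the following holds on some support $\cX$ of at most $n$ points. Suppose that, for every monotone $\theta$, an algorithm
\begin{enumerate}
\item is valid at level $\alpha$, and
\item at every $\x$, outputs at least $b_T(\x,\alpha-\eps)$ with probability at least $1-\eps$.
\end{enumerate}
Then it makes at least $\exp(c\,\eps^{-2}\log^2n)$ calls in the worst case.
\end{theorem}

In this range $\Lambda=O(\eps^{-2}\log^2n)$, so the exponent in Theorem~\ref{thm:convert} is optimal in both $n$ and $\eps$. Requiring a relaxation makes the problem much harder.

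\begin{theorem}[Cost of relaxation]\label{thm:relax}
For every $\alpha\in(0,1)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $n^{-1/10}\le\eps\le c$, the following holds on some support of at most $n$ points. Suppose that, for every monotone $\theta$ and every $\x$, an algorithm outputs a number in $[b_T(\x,\alpha-\eps),\,b_T(\x,\alpha)]$ with probability at least $2/3$. Then it makes at least $\exp(c\sqrt n/\eps)$ calls in the worst case.
\end{theorem}

\clearpage
\appendix

Appendix~\ref{app:algo} gives the algorithm, Appendix~\ref{app:proofs} the proofs, and Appendix~\ref{app:related} the related works.

\section{The Complete Algorithm}\label{app:algo}

\begin{enumerate}
\item \textbf{Cells.}
\begin{itemize}
\item General setting: let $h$ be the least positive integer with $h^2\ge128\,n\eps^{-2}(1+\log h)$, and use the masses of Lemma~\ref{lem:shift}. Put $D=h(h+1)/n$, $s=\lceil88D\rceil$ and $K=C_0D\log(2n)$.
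\item Lipschitz setting: let $L=2\lceil2\sqrt n/\eps\rceil$, $p_l=1/L$, $V=\{1/L,\dots,1\}$ and $K=128/\eps^2$.
\end{itemize}
Here and in Step 2, $C_0$ is a sufficiently large absolute constant.

\item \textbf{Quantile vectors.} Round $\x$ up to $V$, obtaining $\x^\uparrow$. For each $r$ in the set $\cR$ of Lemma~\ref{lem:rank}, form $v=(x^\uparrow_{(r_1)},\dots,x^\uparrow_{(r_L)})$.
\begin{itemize}
\item General setting: also include all vectors obtained from these by overwriting at most $s$ entries with points of $V$.
\item Lipschitz setting: if $n/L<C_0\log(2/\eps)$, use all nondecreasing vectors in $V^L$ instead.
\end{itemize}

\item \textbf{List.} Extend each vector by $v_0=\min V$ and $v_{L+1}=\max V$. Define
\[
H_v^-=\sum_{l=1}^Lp_l\,\delta_{v_{l-1}},\qquad H_v^+=\sum_{l=1}^Lp_l\,\delta_{v_{l+1}} .
\]
The list $\cH(\x)$ contains all $H_v^-$ in the general setting and all $H_v^+$ in the Lipschitz setting. We add the point mass at $\max V$, so that the set in Eq.~\eqref{eq:list} is never empty.

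\item \textbf{Simulation.} For each $H\in\cH(\x)$, draw $\lceil32\eps^{-2}\log(2|\cH(\x)|/\beta)\rceil$ samples of size $n$ from $H$ and average the required $[0,1]$-valued function over them. By Hoeffding's inequality, all averages are accurate to within $\eps/8$ with probability at least $1-\beta$.

\item \textbf{Output.} Return Eq.~\eqref{eq:list}, or the decision of the prover.
\end{enumerate}

\section{Proofs}\label{app:proofs}
\subsection{Proofs of Section~\ref{sec:list}}

Let $n_l$ be the number of $U_i$ in cell $l$, and let $N_l=n_1+\dots+n_l$, with $N_0=0$. Then $U_{(k)}$ lies in cell $l$ exactly when $N_{l-1}<k\le N_l$.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We encode suitable ranks for the cells $l\le h$ in at most $CK$ bits, except with probability $1/(2K)$. The cells $l>h$ are treated in the same way, counting ranks from the top. The set $\cR$ is obtained by decoding all pairs of bit strings of this length. Malformed strings are discarded, and ranks that are undefined or outside $\{1,\dots,n\}$ are set to $1$.

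\emph{Poisson counts.} The counts are independent Poisson variables with means $\lambda_l$, conditioned to have sum $n$. Relative to the unconditioned law, $(n_1,\dots,n_h)$ therefore has density
\[
\frac{\P(\mathrm{Poi}(n/2)=k)\big|_{k=n-N_h}}{\P(\mathrm{Poi}(n)=n)}\le C,
\]
by Stirling's formula. So it is enough to treat independent Poisson counts, with a failure probability smaller by a constant factor. Put $S_l=N_l-nu_l$.

\emph{Blocks and pieces.} A cell with $\lambda_l\ge8$ has \emph{scale} $a$ if $a$ is the power of two with $a\le\lambda_l<2a$. Cells of the same scale are consecutive, and scales are nondecreasing in $l\le h$. Cut the cells of scale $a$ into \emph{blocks} of $a$ consecutive cells, the last possibly shorter. Since $1/a\le2/\lambda_l$, there are at most $2K$ blocks.

Fix a block $B$ of scale $a$. For $0\le j\le\log_2a$, cut $B$ into at most $2^j$ \emph{pieces} of $a/2^j$ consecutive cells, the last possibly shorter. Call $j$ \emph{sufficient} if $|S_l-S_{l'}|\le a/32$ whenever $l$ lies in a piece with first index $l'$. The value $j=\log_2a$ is always sufficient. Let $R_B=2^j$ for the least sufficient $j$.

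The total count in a piece has mean at most $\nu=2a^2/2^j$, and $\nu\ge1$. Its twelfth central moment is therefore at most $C\nu^6$. Doob's inequality and a union bound over the pieces give
\[
\P(R_B>2^j)\le2^j\,C\nu^6/a^{12}\le C\,2^{-5j}.
\]
Hence $\E R_B^4\le C$. Let $W_B=\max_{l\in B}|S_l-S_{\min B-1}|/a$. Doob's inequality also gives $\E W_B^4\le C$. The pairs $(R_B,W_B)$ are independent, because they depend on disjoint sets of counts.

\emph{The code.} The decoder keeps an estimate $\hat S$, initially $0$. For each block in turn, the encoder writes the least sufficient $j$ in unary. For each piece, with first index $l'$, it then writes the integer $z$ nearest to $32(S_{l'}-\hat S)/a$, in unary with a sign. The decoder adds $za/32$ to $\hat S$. After this update,
\begin{equation}\label{eq:track}
|\hat S-S_l|\le a/64+a/32\le a/16\qquad\text{for all $l$ in the piece.}
\end{equation}
For these $l$ the decoder outputs $r_l=\lfloor nu_l+\hat S-a/16\rfloor$. Then $N_l-a/8-1<r_l\le N_l$. If cell $l$ is full, then $a/8+1\le a/4\le n_l$, so $N_{l-1}<r_l\le N_l$ as required.

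\emph{The length.} Consider any piece other than the very first. Eq.~\eqref{eq:track} for the previous piece, whose scale is at most $a$, gives $|z|\le64W_B+3$. For the very first piece there is an extra term of at most $4|S_{l_0}|$, where $l_0$ is the number of cells $l\le h$ with $\lambda_l<8$. These cells satisfy $\lambda_l\le64\min(1,1/\lambda_l)$, so $\E S_{l_0}^2\le64K$. The length of the code is thus at most
\[
4|S_{l_0}|+C\sum_BR_B(1+W_B).
\]
The terms are independent. By the Cauchy--Schwarz inequality, each block term has second moment at most $C$. The sum therefore has mean and variance at most $CK$. By Chebyshev's inequality it exceeds $C'K$ with probability at most $C/((C'-C)^2K)$. A large absolute constant $C'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Extend $p_l$ by zero to all integers. Since $\sqrt l-\sqrt{l-1}\le l^{-1/2}$,
\[
\sum_l(\sqrt{p_l}-\sqrt{p_{l-1}})^2=\frac{2}{h(h+1)}\sum_{l=1}^h(\sqrt l-\sqrt{l-1})^2\le\frac{2(1+\log h)}{h^2}.
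\]
Let $\rho=\sum_l\sqrt{p_lp_{l-2}}$. The triangle inequality gives $2(1-\rho)=\sum_l(\sqrt{p_l}-\sqrt{p_{l-2}})^2\le8(1+\log h)/h^2$. The total variation distance between the product laws is at most $\sqrt{1-\rho^{2n}}\le\sqrt{2n(1-\rho)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
The list depends only on $\X^\uparrow$. So we may write $X_i^\uparrow=Q(U_i)$, where $Q$ is the quantile function of $F^\uparrow$. Let $I_i$ be the cell of $U_i$. Call $v\in V^L$ \emph{correct} if each $v_l$ is the value of $Q$ at some point of cell $l$. For any fixed correct $v$,
\begin{equation}\label{eq:sandwich}
v_{l-1}\le Q(u)\le v_{l+1}\qquad\text{for all $u$ in cell $l$.}
\end{equation}
Hence $H_v^-\preceq F^\uparrow\preceq H_v^+$. In each setting we show that a correct vector gives a witness and that Step 2 is likely to produce one. We use the Chernoff bound $\P(n_l<\lambda_l/2)\le e^{-\lambda_l/8}$.

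\emph{General setting.} Fix a correct $v$. Then $\theta(H_v^-)\le\theta(F^\uparrow)\le\theta(F)+\Delta$. By the choice of $h$, the distance in Lemma~\ref{lem:shift} is at most $\eps/4$. So for monotone $f$ with values in $[0,1]$,
\[
\E_Ff(\X)\le\E f\big((v_{I_i+1})_i\big)\le\E f\big((v_{I_i-1})_i\big)+\eps/4=\E_{H_v^-}f(\X)+\eps/4 .
\]
Thus $H_v^-$ is a witness.

The choice of $h$ also gives $128\eps^{-2}\le D\le C\eps^{-2}\log(2n/\eps)$. For $l\le h$ we have $\lambda_l=l/D\le n$. Therefore $J\le\log_2(2n)$ and
\[
\sum_l\min(1,1/\lambda_l)\le2\int_0^h\min(1,D/x)\,dx\le2D(1+\log n).
\]
So Lemma~\ref{lem:rank} applies with the $K$ of Step 1, and $K\ge D$.

Cell $l$ fails to be full with probability at most $e^{1-\lambda_l/8}$. The expected number of such cells is at most $2e\sum_{l\ge1}e^{-l/(8D)}\le44D$. Nonincreasing functions of distinct coordinates of a multinomial vector have nonpositive covariance \citep{joagdev}, so the variance of this number is also at most $44D$. By Chebyshev's inequality it exceeds $s$ with probability at most $1/(44D)$. Hence, except with probability $2/D\le\eps^2/64$,
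\begin{equation}\label{eq:good}
\text{the conclusion of Lemma~\ref{lem:rank} holds and at most $s$ cells are not full.}
\end{equation}
On this event take the vector given by $r$, and overwrite entry $l$ with $Q(u_l)$ whenever cell $l$ is not full. The result is correct and is produced in Step 2.

Since $L/s\le n$, there are at most $(en)^s$ sets of at most $s$ positions. Step 2 therefore produces at most $e^{CK}(enm)^s\le e^{C\Lambda}$ vectors. Polynomial factors in $n$, $m$ and $1/\eps$ are absorbed in $e^{C\Lambda}$.

\emph{Lipschitz setting.} For a correct $v$ we have $F\preceq H_v^+$, so $\E_{H_v^+}f\ge\E_Ff$ for monotone $f$. Also $\int|F-H_v^+|$ equals the difference of the two means. By Eq.~\eqref{eq:sandwich} this is at most
\[
\frac1L+\frac1L\sum_{l=1}^L(v_{l+1}-v_{l-1})\le\frac3L\le\Delta .
\]
Thus $H_v^+$ is a witness.

Let $\lambda=n/L$, so that $L/\lambda=L^2/n\le36/\eps^2$. If $\lambda<C_0\log(2/\eps)$, Step 2 produces at most $4^L\le e^{C\Lambda}$ vectors, including the correct vector $(Q(u_l))_l$. Otherwise $\lambda\ge8$, and some cell fails to be full with probability at most
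\[
Le^{-\lambda/8}\le36\eps^{-2}\lambda e^{-\lambda/8}\le\eps^2/128,
\]
provided $C_0$ is large. Lemma~\ref{lem:rank} applies with $K=128/\eps^2$. So one of at most $e^{CK}$ vectors is correct, except with probability $\eps^2/64$. The rounded sample can be sorted by counting in time $O(n+L)$, which gives the running time.
\end{proof}

\subsection{Proofs of Section~\ref{sec:auto}}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
If all estimates are accurate, every $H$ retained in Eq.~\eqref{eq:list} satisfies $\P_H(T(\X)\ge T(\x))>\alpha-\eps$. It is then feasible in Eq.~\eqref{eq:opt} at level $\alpha-\eps$, so $\theta(H)\ge b_T(\x,\alpha-\eps)$.

For validity, fix $F$ and let $p(\x)=\P_F(T(\X)\ge T(\x))$. This is a p-value, so $p(\X)\le\alpha-\eps/4$ has probability at most $\alpha-\eps/4$. Suppose that $p(\x)>\alpha-\eps/4$, that $\cH(\x)$ contains a witness $H$, and that the estimates are accurate. Applying the witness property to $f=\I[T(\cdot)\ge T(\x)]$ gives $\hat\pi_H>\alpha-5\eps/8$. So $H$ is retained, and $\ell^{\mathrm{List}}_T(\x)\le\theta(H)-\Delta\le\theta(F)$. The error probability is therefore at most
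\[
\alpha-\eps/4+\eps^2/64+\beta\le\alpha .
\]
The cost follows from Theorem~\ref{thm:list} and Step 4. In the Lipschitz setting the cells are equal, so each simulated observation takes constant time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prove}]
If $b$ is valid at level $\alpha-\eps$, accurate estimates are at most $\alpha-7\eps/8$. This proves the first claim.

Under the hypothesis of the second claim, any witness $H$ for $F$ satisfies
\[
\E_Hg(\X,\theta(H))\ge\E_Hg(\X,\theta(F)+\Delta)\ge\E_Fg(\X,\theta(F)+\Delta)-\eps/4>\alpha-\eps/4 .
\]
An accurate estimate for $H$ causes rejection. So the prover accepts with probability at most $\eps^2/64+\beta\le\eps$.

For such an $F$ the guarded bound errs with probability at most $\eps<\alpha$. For every other $F$ it errs no more often than $b-\Delta$, hence with probability at most $\alpha$. The cost is computed as before.
\end{proof}

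\begin{proof}[Proof of Theorem~\ref{thm:search}]
Replacing a bound by $-\infty$ with probability $\eps/\alpha$ shows that $\OPT(\alpha-\eps)\ge(1-\eps/\alpha)\OPT(\alpha)$. This gives the second inequality. For the first, fix a monotone bound $b^*$ valid at level $\alpha-\eps$ with $\score(b^*)\ge\OPT(\alpha-\eps)-\eps/4$.

\emph{Representative samples.} Let $\cR'$ consist of the vectors obtained from $\cR$ by overwriting at most $s$ entries with elements of $\{0,\dots,n\}$. As before, $|\cR'|\le e^{C\Lambda}$. Say that $r$ \emph{fits} if $N_{l-1}\le r_l\le N_l$ for all $l$. On the event \eqref{eq:good}, some $r\in\cR'$ fits.

Let $q_j(l)$ be the $u_l$-quantile of $F_j$, with $q_j(l)=\min\cX$ for $l\le0$. For $r\in\cR'$ let $I'_k=\min\{l:r_l\ge k\}$, or $L+1$ if there is no such $l$. Define the sample
\[
\y^{j,r}=\big(q_j(I'_k-2)\big)_{k\le n}.
\]
Generate a sample $\X$ from $F_j$ by applying its quantile function to the $U_i$, and let $I_i$ be the cell of $U_i$. Since $I_{(k)}=\min\{l:N_l\ge k\}$, a fitting $r$ satisfies $I_{(k)}\le I'_k\le I_{(k)}+1$. Hence
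\begin{equation}\label{eq:rep}
\big(q_j(I_i-2)\big)_i\preceq\y^{j,r}\preceq\X\preceq\big(q_j(I_i)\big)_i .
\end{equation}
Let $\pi_{j,r}$ be $w_j$ times the probability that $r$ is the first fitting vector in a fixed ordering of $\cR'$. There are $P=M|\cR'|$ pairs $(j,r)$.

\emph{A family of bounds.} For $z\in[0,1]^P$ and $\omega$ uniform on $(0,1]$, define
\[
b_z(\x)=\max\{c_j:\ \y^{j,r}\preceq\x\text{ and }\omega\le z_{j,r}\text{ for some }r\},
\]
where an empty maximum is $-\infty$. This bound is monotone, and
\begin{equation}\label{eq:gz}
g_z(\x,t):=\P(b_z(\x)>t)=\max\{z_{j,r}:\ c_j>t,\ \y^{j,r}\preceq\x\},
\end{equation}
where an empty maximum is $0$. By Eq.~\eqref{eq:rep}, $\score(b_z)\ge\langle\pi,z\rangle$.

Put $z^*_{j,r}=\P(b^*(\y^{j,r})\ge c_j)$. Monotonicity gives $g_{z^*}(\x,t)\le\P(b^*(\x)>t)$, so $b_{z^*}$ is valid at level $\alpha-\eps$. Apply Eq.~\eqref{eq:rep} and Lemma~\ref{lem:shift} to the monotone functions $\x\mapsto\P(b^*(\x)\ge c_j)$. This gives
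\begin{equation}\label{eq:zstar}
\langle\pi,z^*\rangle\ge\score(b^*)-\eps/4-\eps^2/64 .
\end{equation}

\emph{The algorithm.} Estimate $\pi$ by empirical frequencies $\hat\pi$ from $k=\lceil48^2P/\eps^4\rceil$ simulations. Since $\E\|\hat\pi-\pi\|_1\le\sqrt{P/k}$, we have $\|\hat\pi-\pi\|_1\le\eps/16$ except with probability $\eps/3$.

Let $\phi$ run downward through the multiples of $\eps/8$ in $[0,\|\hat\pi\|_1]$. For each $\phi$, let $Z_\phi=\{z\in[0,1]^P:\langle\hat\pi,z\rangle\ge\phi\}$. Start from $z=(1,\dots,1)$ and perform at most $\lfloor64P/\eps^2\rfloor+1$ rounds. Let $R$ be the resulting maximum number of rounds over all $\phi$. Put $k'=\lceil(8/\eps)\log(3R/\eps)\rceil$ and $\beta=\eps/(8Rk')$. A round has two steps.
\begin{enumerate}
\item Run the prover for $b_z$ on $k'$ fresh samples from the mixture $\sum_jw_jF_j^{\otimes n}$. If it accepts them all, stop and return the guarded version of $b_z$.
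\item Otherwise take an $H$ that caused a rejection, together with its simulated samples $\Y$. For each $\Y$, select a pair $(j,r)$ attaining the maximum in $g_z(\Y,\theta(H))$, if the set in Eq.~\eqref{eq:gz} is nonempty. Let $a_{j,r}$ be the fraction of the samples that select $(j,r)$. Replace $z$ by the Euclidean projection of $z-(\eps/8)a$ onto $Z_\phi$.
\end{enumerate}
If the algorithm never stops, it returns the constant $-\infty$. Projection onto the intersection of a box and a half-space takes polynomial time, so the cost is as stated. The output is always valid by Theorem~\ref{thm:prove}.

\emph{Analysis.} The vector $z^*$ is fixed in advance. So, except with probability $Rk'\beta=\eps/8$, the average of $g_{z^*}(\Y,\theta(H))$ is at most $\alpha-7\eps/8$ in every batch simulated by the prover. On this event every update satisfies
\[
\langle a,z\rangle>\alpha-3\eps/4,\qquad\langle a,z^*\rangle\le\alpha-7\eps/8,\qquad\|a\|_2\le1 .
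\]
Therefore $\|z-(\eps/8)a-z^*\|_2^2\le\|z-z^*\|_2^2-\eps^2/64$.

Let $\phi^*$ be the largest multiple of $\eps/8$ with $z^*\in Z_{\phi^*}$. Projection onto $Z_{\phi^*}$ does not increase the distance to $z^*$, and the initial squared distance is at most $P$. So there can be at most $64P/\eps^2$ updates at $\phi^*$, and the algorithm stops at some $\phi\ge\phi^*$. If $\hat\pi$ is accurate, the final $z$ satisfies $\langle\pi,z\rangle\ge\langle\pi,z^*\rangle-\eps/4$.

The probability of stopping at a $z$ whose rejection probability under the mixture exceeds $\eps/8$ is at most $Re^{-k'\eps/8}\le\eps/3$. The three failure probabilities sum to less than $\eps$. Outside these events, Eq.~\eqref{eq:zstar} gives
\[
\score(\hat b+\Delta)\ge\langle\pi,z\rangle-\frac\eps8\ge\score(b^*)-\frac{5\eps}8-\frac{\eps^2}{64}\ge\OPT(\alpha-\eps)-\eps. \qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}

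We construct supports in $[0,\infty)$. Dividing by the largest point moves them into $[0,1]$ and changes nothing else. Let $\bar\Phi$ be the upper tail of the standard normal distribution.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A\ge1$ be a constant depending on $\alpha$, chosen in Step 2. We then take $c$ small, with $Ac\le1$, and finally $n_0$ large. The implied constants in Step 1 are absolute.

\emph{Step 1: a family of distributions.} Put
\[
d=\tfrac1{10}\log n,\qquad K=\lceil(d/(A\eps))^2\rceil,\qquad\gamma=d/K .
\]
Then $\eps^2/(2d)\le\gamma\le1$ and $2K\le n$. Let $p_1,\dots,p_K$ be proportional to $e^{-\gamma k}$ and sum to one. Then $p_k\asymp\gamma e^{-\gamma k}$, and $np_K\ge n^{2/3}$ for large $n$. The support consists of the points $a_1<a_1'<\dots<a_K<a_K'$, where
\[
a_k=2\sum_{j<k}p_j^{-1/2},\qquad a_k'=a_k+p_k^{-1/2}.
\]
For $\sigma\in\{-1,1\}^K$, define
\[
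F_\sigma\{a_k'\}=\frac{p_k}2+\frac{\sigma_k}5\sqrt{\frac{p_k}n},\qquad F_\sigma\{a_k\}=p_k-F_\sigma\{a_k'\}.
\]
Let $F_0$ be given by the same formula with $\sigma=0$, and let $\mu$ and $\varsigma^2$ be its mean and variance.

Summing geometric series shows that $a_k'\le5p_k^{-1/2}/\gamma$ for all $k$, and that $a_k\asymp p_k^{-1/2}/\gamma$ for $k>K/2$. So the second moment of $F_0$ is of order $K/\gamma^2$. Also $\mu\le(5/\gamma)\sum_k\sqrt{p_k}\le C\gamma^{-3/2}$, so $\mu^2\le CK/(\gamma^2d)$. Hence $\varsigma\asymp\sqrt K/\gamma$ for large $n$.

Let $\bar\sigma$ be the average of the $\sigma_k$. The mean of $F_\sigma$ is $\mu+\rho\bar\sigma\varsigma/\sqrt n$, where
\[
\rho=\frac K{5\varsigma}\asymp\frac d{\sqrt K}\asymp A\eps .
\]
Each mass of $F_\sigma$ is $1+O(n^{-1/3})$ times the corresponding mass of $F_0$. The same is true of the variance, since it equals $\min_y\E(X-y)^2$. The Berry--Esseen error is at most $Ca_K'/(\varsigma\sqrt n)\le C/\sqrt{np_K}$. Choose $\zeta$ with $\bar\Phi(\zeta)=\alpha+6\eps$, and put $t=\mu+\zeta\varsigma/\sqrt n$. Uniformly in $\sigma$,
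\begin{equation}\label{eq:clt}
\P_{F_\sigma}(T(\X)\ge t)=\bar\Phi(\zeta-\rho\bar\sigma)+O(n^{-1/3}).
\end{equation}
For large $n$ the error term is at most $\eps/2$.

\emph{Step 2: two parameters that are hard to tell apart.} Define the monotone parameters
\[
\theta_0(H)=\I\big[\P_H(T(\X)\ge t)>\alpha-\eps\big],\qquad\theta_\sigma(H)=\theta_0(H)\,\I[H\not\preceq F_\sigma].
\]
They differ at $H$ exactly when $\theta_0(H)=1$ and $H\preceq F_\sigma$. In that case we say that $H$ \emph{exposes} $\sigma$.

Call $\sigma$ \emph{balanced} if $|\bar\sigma|\le\min(1/20,\eps/\rho)$. This threshold is bounded below by a constant depending on $A$. By Hoeffding's inequality, a uniform $\sigma$ is balanced with probability at least $1-\eps$ for large $n$. By Eq.~\eqref{eq:clt},
\begin{equation}\label{eq:power}
\P_{F_\sigma}(T(\X)\ge t)\ge\alpha+5\eps\qquad\text{for balanced }\sigma .
\end{equation}
The normal density is bounded below near $\bar\Phi^{-1}(\alpha)$. So we can choose $A$, and then $c$, such that $\bar\Phi(\zeta+\rho/20)\le\alpha-2\eps$.

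Suppose that $H$ exposes two balanced vectors $\sigma$ and $\sigma'$ that differ in at least $K/10$ places. Let $\tau$ be their coordinatewise minimum. Then $\bar\tau\le(\bar\sigma+\bar\sigma')/2-1/10\le-1/20$, so $\theta_0(F_\tau)=0$ by Eq.~\eqref{eq:clt}. The CDF of $F_\tau$ is the pointwise maximum of the CDFs of $F_\sigma$ and $F_{\sigma'}$, so $H\preceq F_\tau$. This forces $\theta_0(H)=0$, a contradiction.

The balanced vectors exposed by $H$ therefore lie in a Hamming ball of radius $K/10$. By Hoeffding's inequality, for every fixed $H$ and uniform $\sigma$,
\begin{equation}\label{eq:ball}
\P(\sigma\text{ is balanced and exposed by }H)\le e^{-0.32K}.
\end{equation}

\emph{Step 3: the algorithm must expose $\sigma$.} Draw $\sigma$ uniformly and then $\X$ from $F_\sigma$. Run the algorithm on $\X$ twice with the same internal randomness, once with $\theta_0$ and once with $\theta_\sigma$.

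For $\theta_0$ we have $b_T(\x,\alpha-\eps)=1$ whenever $T(\x)\ge t$. By Eq.~\eqref{eq:power} and the second hypothesis, the first run outputs at least $1$ with probability at least $\alpha+3\eps$. Since $\theta_\sigma(F_\sigma)=0$, validity implies that the second run does so with probability at most $\alpha$. The runs agree unless a call in the first run exposes $\sigma$. Let $E$ be the event that this happens and $\sigma$ is balanced. Then $\P(E)\ge2\eps$.

Suppose that the algorithm makes at most $q$ calls. Let $\P_0$ be the joint law when $\X$ is drawn from $F_0$ instead. Under $\P_0$ the first run is independent of $\sigma$, so Eq.~\eqref{eq:ball} gives $\P_0(E)\le qe^{-0.32K}$. The $\chi^2$ divergence of each $F_\sigma$ from $F_0$ is $4K/(25n)$. By the Cauchy--Schwarz inequality,
\[
4\eps^2\le\P(E)^2\le\Big(1+\frac{4K}{25n}\Big)^n\,\P_0(E)\le q\,e^{-0.16K}.
\]
So $q\ge4\eps^2e^{0.16K}\ge e^{0.1K}$ for large $n$. Since $K\ge\eps^{-2}\log^2n/(100A^2)$, the theorem follows.
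\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Replace Step 1 of the previous proof as follows. Let $K=\lceil\sqrt n/(A\eps)\rceil$, $a_k=2k-2$ and $a_k'=2k-1$, so that $2K\le n$ for large $n$. Let $F_\sigma$ put mass $1/K$ on $a_k'$ if $\sigma_k=1$, and on $a_k$ otherwise. Let $F_0$ be uniform on all $2K$ points, with mean $\mu$ and standard deviation $\varsigma\asymp K$.

The mean of $F_\sigma$ is $\mu+\bar\sigma/2$. Its standard deviation is within $1$ of $\varsigma$, because $F_\sigma$ and $F_0$ can be coupled to within distance $1$. The Berry--Esseen error is $O(n^{-1/2})$, and $1/K\le n^{-1/2}$. So Eq.~\eqref{eq:clt} holds with $\rho=\sqrt n/(2\varsigma)\asymp A\eps$, and Step 2 applies unchanged.

For large $n$ we have $0\le t\le2K-1$, so we can fix a sample $\x$ with sum $\lceil nt\rceil$. The events $T(\X)\ge T(\x)$ and $T(\X)\ge t$ coincide. For $\theta_0$ we have $b_T(\x,\alpha-\eps)=1$. For $\theta_\sigma$ with $\sigma$ balanced, Eq.~\eqref{eq:power} gives $b_T(\x,\alpha)=0$. The run with $\theta_0$ on $\x$ must therefore expose each balanced $\sigma$ with probability at least $1/3$. That run does not depend on $\sigma$. If it makes at most $q$ calls, averaging over $\sigma$ and using Eq.~\eqref{eq:ball} gives $(1-\eps)/3\le qe^{-0.32K}$.
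\end{proof}

\section{Related Works}\label{app:related}

The closest work is \citet{phan}. The four tasks, the monotonicity assumptions and the rounding to a grid come from there. That paper and \citet{phan21} handle general order functions by approaching the $T$-optimal bound of \citet{buehler} from below. We are not aware of an earlier algorithm that nearly matches this bound for arbitrary monotone $T$ and $\theta$ in quasi-polynomial time.

\subsection{Results for Particular Order Functions and Models}

\citet{vlassis} proved that Gaffke's bound for the mean is valid. \citet{bissias} showed that it is optimal for its own order, and \citet{ming} showed that it is asymptotically efficient but inadmissible. \citet{chi} found the largest tail probability of a sum of nonnegative i.i.d.\ variables with a given mean, which determines the sample-mean-optimal bound on $[0,\infty)$. These results have no slack, but they concern the mean and specific orders.

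For finite-dimensional models, \citet{li} certifies Buehler limits in system reliability, and \citet{elliott} compute tests with nearly optimal weighted power. In Theorem~\ref{thm:search} the nuisance parameter is an arbitrary distribution.

\subsection{Origins of the Techniques}

Maximizing a p-value over a preliminary confidence set is due to \citet{berger}, and \citet{dufour} studies maximized Monte Carlo tests. \citet{romano} use a confidence band for the CDF in a similar way to obtain intervals for the mean. Our list plays the role of the confidence set, but it is finite and usually does not contain $F$.

Forming candidates by guessing the latent noise is an idea of the repro samples method \citep{xie}. Describing a distribution by sample points and a few extra bits is the compression framework of \citet{ashtiani}. Lemma~\ref{lem:rank} is a finite-sample counterpart of the fact that a Brownian path can be described to accuracy $\eta$ with $O(\eta^{-2})$ bits \citep{dereich}. Lemma~\ref{lem:shift} is a discrete form of a known Hellinger estimate for shaded distributions, used in learning for monotone optimization problems \citep{guo,hu}. The searcher's update is the classical iteration for linear inequalities \citep{agmon}.

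\end{document}
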